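# Variational Regret Lower Bounds When One Policy Stays Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In communicating Markov decision processes that change with total variation $V$ over $T$ steps, regret of order $V^{1/3}T^{2/3}$ is achievable against the best non-stationary policy. The known matching lower bounds change the optimal policy many times. We show that the same rate is unavoidable when one stationary policy stays optimal throughout. This holds even if the rewards are fixed, the optimal average reward is constant and known, and the transitions move by at most $V/T$ per step. The example has $O(\log T)$ states, and this order is necessary: for a fixed number of at least four states, the optimal rate under an unchanging optimal policy and average reward is $\sqrt{VT}$.

## 1 INTRODUCTION

A learner in a Markov decision process (MDP) with drifting parameters cannot rely on old observations. Ortner, Gajane and Auer (2019) bounded the resulting loss. For communicating MDPs with $S$ states, $A$ actions, diameter $D$ and variation $V$, they obtained regret $\tilde O(DS\sqrt A\,V^{1/3}T^{2/3})$ against the optimal non-stationary policy. The exponents are tight, because they are already tight for bandits.

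For bandits, however, this rate is entirely the cost of following a best arm that moves. If one arm stays best, Exp3 has regret of order $\sqrt T$ whatever the variation. This suggests three ways to improve the bound for MDPs:

- compare only with the best stationary policy;
- charge only for changes of the optimal policy;
- replace $V$ by the global variation of Ortner et al., which measures changes of the optimal average reward.

We show that the three together do not improve the rate, unless the bound is allowed to be exponential in $S$.

### 1.1 MAIN CONTRIBUTION

We call a sequence of MDPs *steady* if its optimal average reward is constant and a single stationary policy is both optimal in each MDP and, up to an additive 1, optimal for the whole $T$-step problem.

We construct gradually drifting steady sequences with fixed rewards, four actions and $S\gtrsim\log T$ states on which every learner has regret
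$$\Omega\big((D^2SV/\log T)^{1/3}\,T^{2/3}\big).$$
To our knowledge, this is the first lower bound of order $V^{1/3}T^{2/3}$ against a stationary policy.

We also give an algorithm with regret $O(D^2SA^{2S}\sqrt{VT})$ on steady sequences, and a four-state example with regret $\Omega(\sqrt{VT})$. The optimal rate therefore passes from $\sqrt{VT}$ to $V^{1/3}T^{2/3}$ when the number of states reaches order $\log T$.

### 1.2 RELATED WORK

Besbes et al. (2014) proved the lower bound $\Omega(V^{1/3}T^{2/3})$ for bandits. For communicating MDPs, Mao et al. (2021) and Zhou et al. (2020) proved $\Omega((D^2SAV)^{1/3}T^{2/3})$. These constructions draw a new optimal action in every block, so they do not apply to a stationary comparator. Upper bounds that need less prior knowledge than that of Ortner et al. are due to Cheung et al. (2020) and Wei and Luo (2021).

For bandits, Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) bound the regret by the number of changes of the best arm. Our result rules out an analogue for average-reward optimality in communicating MDPs with polynomial dependence on $S$ and $D$.

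Abbasi-Yadkori et al. (2013) obtain regret $O(\sqrt T)$ against stationary policies under changing transitions. They assume uniform mixing and that each MDP is revealed after the step, and they relate the computational problem to learning parities. In episodic MDPs with bandit feedback, Jin et al. (2023) pay linearly for the total distance from a fixed kernel, and Schlisselberg et al. (2026) study partially adversarial transitions.

The closest construction is that of Tian et al. (2021). They hide a fixed policy in a combination lock that is relabelled in every episode, and obtain a lower bound exponential in the episode length. We borrow this way of hiding a policy. Each of their relabellings costs constant variation, so a budget $V$ pays for only $O(V)$ of them. With so few changes, regret $\tilde O(\sqrt{VT})$ is achievable (Wei and Luo, 2021). Our lock is redrawn about $V^{2/3}T^{1/3}$ times on the same budget, and it stays hidden from a learner who can move freely between its states.

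We also use the two-state reward chain of Jaksch et al. (2010) and the change-of-measure argument of Auer et al. (2002). Our algorithm follows an idea of Feige et al. (2014): guess the comparator together with its current state, and guess again when the rewards are too low.

## 2 SETTING

A sequence $M_1,\dots,M_T$ of MDPs on common state and action sets is fixed in advance, with $T\ge2$. The MDP $M_t$ has mean rewards $\bar r_t(s,a)$ and transition probabilities $p_t(\cdot|s,a)$. Its diameter is at most the integer $D\geq1$, that is, any state can be reached from any other in expected time at most $D$.

The learner starts in $s_1$. At step $t$ it chooses $a_t$, possibly at random, and observes a reward $r_t\in[0,1]$ and a state $s_{t+1}$ drawn according to $M_t$.

A stationary policy $\pi$ maps states to actions. We write $\rho(M_t,\pi)$ for its average reward when $M_t$ is kept in force forever, and $\rho^*(M_t)$ for the optimal average reward. Let $v_T(\pi)$ be the expected total reward of $\pi$ on the changing sequence, started in $s_1$. Let $v_T^*$ be the largest expected total reward of any time-dependent policy. As in Ortner et al. (2019), the regret is
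$$R_T:=v_T^*-\sum_{t=1}^T r_t .$$

### 2.1 VARIATION AND STEADY SEQUENCES

Put $u_T:=0$ and, for $t<T$,
$$u_t:=\max_{s,a}|\bar r_{t+1}(s,a)-\bar r_t(s,a)|+\max_{s,a}\|p_{t+1}(\cdot|s,a)-p_t(\cdot|s,a)\|_1 .$$
The *local variation* is $\sum_t u_t$, and $V$ denotes an upper bound on it. The *global variation* is $\sum_{t<T}|\rho^*(M_{t+1})-\rho^*(M_t)|$.

A sequence is **steady with gain $\rho$** if there is a stationary policy $\pi^*$ such that

- **(a)** $\rho(M_t,\pi^*)=\rho^*(M_t)=\rho$ for every $t$ and every initial state, and
- **(b)** $v_T(\pi^*)\ge v_T^*-1$.

A steady sequence has global variation zero. Its regrets against the best stationary and the best non-stationary policy differ by at most 1.

## 3 CONSTRUCTION AND ALGORITHM

### 3.1 THE SLOW LOCK

The construction uses integers $m,K,n,J$ and probabilities $\delta,\kappa,\eta,\zeta$, whose values are set in Section 5.1.

**States and rewards.** A state is a pair $(x,y)$. The *location* $x=(i,z)$ consists of a layer $i\in\{0,\dots,m\}$ and a track $z\in\mathbb Z_K$. The *bit* $y\in\{0,1\}$ is the reward. The initial state is $((0,0),0)$. We number the $N:=K(m+1)$ locations $0,\dots,N-1$ in a fixed way.

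**Base kernel.** Actions 0 and 1 keep the location. Actions 2 and 3 send location number $\nu$ to $2\nu$ and $2\nu+1$ modulo $N$, respectively. Any further actions are copies of action 3. The bit flips with probability $\delta$. Here and below, the next location and the next bit are independent given the state and the action.

**Blocks.** The first $6nJ$ steps form $J$ blocks, each with three stages of $2n$ steps. If $t$ is step number $l\in\{0,\dots,2n-1\}$ of a stage, its *intensity* is
$$\psi_t:=\min(l,2n-l)/n .$$
The intensities of a stage sum to $n$. After the last block, the base kernel applies.

Block $j$ has shifts $b_j(i,a)\in\mathbb Z_K$, for $0\le i<m$ and $a\in\{0,1\}$, and a *target* location $(m,g_j)$. Its stages modify the base kernel as follows.

1. *Reset.* With probability $\eta\psi_t$, actions 0 and 1 lead to location $(0,0)$.
2. *Routing.* With probability $\eta\psi_t$, action $a\in\{0,1\}$ leads from $(i,z)$ to $(i+1,z+b_j(i,a))$, provided $i<m$.
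3. *Payoff.* At every location except the target, the probability that the next bit is 1 is lowered by $\kappa\psi_t$. In addition, the next location is replaced by the target with probability $\zeta\psi_t$.

The probability $\zeta$ is tiny. It serves only to make (a) hold from every initial state.

**Keys.** For a key $k=(k_0,\dots,k_{m-1})\in\{0,1\}^m$, let $\pi^k$ play $k_i$ in layer $i<m$ and 0 in layer $m$. Let $M(k,b)$ be the sequence with shifts $b$ and targets
$$g_j=\sum_{i=0}^{m-1}b_j(i,k_i)\pmod K. \tag{1}$$

The drift carries $\pi^k$ to each new target. A routing stage offers about $4m/3$ slow moves. This is enough to cross the $m$ layers, but too few to read all $2m$ shifts.

### 3.2 RANDOM TRIALS

Put $\theta:=8D\sqrt{T/V}$. The algorithm takes a level $\ell\in[0,1]$ as input.

> **Algorithm 1.** Repeat the following *trial* until step $T$.
>
> 1. Draw a state $s$ and two stationary policies $\sigma,\pi$, uniformly and independently.
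> 2. Follow $\sigma$ until the current state is $s$. Abort the trial if this has not happened after $4D$ steps.
> 3. Follow $\pi$. Abort the trial as soon as the sum of $\ell-r_t$ over the steps spent following $\pi$ exceeds $\theta$.

## 4 MAIN RESULTS

**Theorem 1.** Let $m:=\lceil72\ln T\rceil$, and suppose that
$$A\ge4,\qquad S\ge4(m+1),\qquad D\ge32\log_2S,\qquad 1\le V\le\frac{T}{D^2Sm^2}.$$
For every learner there is a steady sequence with gain $1/2$, at most $S$ states, $A$ actions and diameters at most $D$, such that
$$\mathbb E R_T\ \ge\ v_T(\pi^*)-\mathbb E\sum_{t=1}^Tr_t\ \ge\ 2^{-15}\Big(\frac{D^2SV}{m}\Big)^{1/3}T^{2/3}.$$
The rewards are deterministic, constant in time and known to the learner, and $u_t\le V/T$ for all $t$.

For constant $A$, this is within a factor $O((\log T)^{1/3})$ of the bound of Mao et al. (2021) for unrestricted sequences. At the largest permitted $V$, the regret is $\Omega(T/\log T)$.

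The next two theorems show what happens with fewer states.

**Theorem 2.** Let $1\le V\le T$. On every steady sequence with gain $\rho$ and local variation at most $V$, Algorithm 1 with $\ell=\rho$ satisfies
$$\mathbb ER_T\le 25000\,D^2SA^{2S}\sqrt{VT}.$$

Section 6 removes the need to know $\rho$.

**Theorem 3.** Let $5\le V\le T$ and $A\ge3$. For every learner there is a steady sequence with gain $1/2$, four states, $A$ actions, diameters at most 3 and local variation at most $V$, such that $\mathbb ER_T\ge\sqrt{VT}/150$.

**Corollary 4.** Fix $A\ge4$ and $0<\beta<1$. Let $V=T^\beta$ and $D=\lceil\ln T\rceil$, and let $S$ be at most polylogarithmic in $T$. The minimax expected regret over steady sequences with gain $1/2$ and at most $S$ states is
$$\begin{cases}\sqrt{VT}\cdot T^{o(1)}&\text{if }4\le S=o(\log T),\\[2pt] V^{1/3}T^{2/3}\cdot T^{o(1)}&\text{if }S\ge300\ln T.\end{cases}$$

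*Proof.* Theorems 1–3 give everything except the second upper bound. For known $D$, Wei and Luo (2021) bound $\sum_t(\rho^*(M_t)-r_t)$ by $\tilde O(\mathrm{poly}(D,S,A)(V^{1/3}T^{2/3}+\sqrt T))$ with probability $1-1/T$. By Lemma 9 below, $R_T$ exceeds this sum by at most $3D\sqrt{VT}$. ∎

## 5 ANALYSIS

We use the following standard facts.

- **Chernoff bounds.** If $X$ is a sum of independent Bernoulli variables with $\mathbb EX=\mu$, then $\mathbb P(X\le\frac34\mu)\le e^{-\mu/32}$ and $\mathbb P(X\ge\frac54\mu)\le e^{-\mu/48}$.
- **Pinsker's inequality.** If $0\le f\le n$, then $\mathbb E_Qf\le\mathbb E_Pf+n\sqrt{\mathrm{KL}(P\|Q)/2}$. For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$.
- **Kolmogorov's inequality.** For martingale differences $\xi_t$, some partial sum exceeds $c>0$ with probability at most $\sum_t\mathbb E\xi_t^2/c^2$.
- **Communicating MDPs** (Puterman, 1994; Bartlett and Tewari, 2009). If the diameter is at most $D$, there is a function $\lambda$ with values in $[0,D]$ such that
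$$\rho^*+\lambda(s)=\max_a\{\bar r(s,a)+p(\cdot|s,a)^\top\lambda\}\quad\text{for all }s.$$
For each state, some stationary policy reaches it from every state in expected time at most $D$.

### 5.1 THE SLOW LOCK IS STEADY

Under the assumptions of Theorem 1, set
$$K:=\Big\lfloor\frac S{2(m+1)}\Big\rfloor,\quad \delta:=\frac8D,\quad n_0:=\Big(\frac{K\delta T^2}{V^2}\Big)^{1/3},\quad n:=\lceil n_0\rceil,\quad J:=\Big\lfloor\frac T{12n}\Big\rfloor,$$
$$\kappa:=\frac14\sqrt{\frac{K\delta}n},\qquad \eta:=\frac{4m}{3n},\qquad \zeta:=T^{-4}.$$
There are $2N\le S$ states. Moreover $K\ge\max\{2,S/(8m)\}$, $D\ge96$ and $T\ge D^2$.

Since $T/V\ge D^2Sm^2\ge D^2Km^3$, we have $n_0\ge Km^2D$. Since $K\le T/D^2$ and $V\ge1$, we have $n_0\le2T/D$. Hence $n\le2n_0\le T/12$, and
$$T/24\le Jn\le T/12. \tag{2}$$
The inequality $\kappa\le\delta/2$ is equivalent to $n\ge KD/32$, and $\eta\le\kappa$ is equivalent to $n\ge32m^2D/(9K)$. Both follow from $n\ge Km^2D$ and $K\geq2$. As $\eta\ge1/T$, we obtain
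$$\zeta\le\eta\le\kappa\le\delta/2. \tag{3}$$

Write $s_t=(x_t,y_t)$. Let $B_t:=\psi_t$ if $t$ lies in a payoff stage and $x_t$ is not its target, and $B_t:=0$ otherwise. Put $B:=\sum_tB_t$, so that $0\le B\le Jn$.

**Lemma 5.** Let $\bar v:=\frac12\sum_{t=1}^T(1-(1-2\delta)^{t-1})$. For any shifts, targets and learner, and also when $\zeta$ is replaced by 0,
$$\frac\kappa{4\delta}\,\mathbb EB\ \le\ \bar v-\mathbb E\sum_{t=1}^Tr_t\ \le\ \frac\kappa{2\delta}\,\mathbb EB .$$

*Proof.* By construction,
$$\mathbb Ey_{t+1}=\delta+(1-2\delta)\,\mathbb Ey_t-\kappa\,\mathbb EB_t. \tag{4}$$
Solving this recursion from $y_1=0$ and summing gives
$$\bar v-\mathbb E\sum_tr_t=\frac\kappa{2\delta}\sum_t\big(1-(1-2\delta)^{T-t}\big)\,\mathbb EB_t .$$
By (2), $B_t=0$ for $t>T/2$. For $t\le T/2$ we have $T-t\ge1/\delta$, so the factor in parentheses lies in $[1/2,1]$. ∎

To realize the slow moves, toss an independent coin with success probability $\eta\psi_t$ at every step of a reset or routing stage, whichever action is chosen. Call a success a *tick*. In these stages, actions 0 and 1 change the location only at ticks. The number $X$ of ticks in a stage has mean $\eta n=4m/3$, so
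$$\mathbb P(X<m)\le e^{-m/24}\le T^{-3},\qquad \mathbb P(X>5m/3)\le e^{-m/36}\le T^{-2}. \tag{5}$$

Replacing $\zeta$ by 0 changes the law of the trajectory by at most $\zeta T$ in total variation. It therefore changes any expected total reward by at most $T^{-2}$.

**Lemma 6.** Every sequence $M(k,b)$ has diameters at most $D$ and satisfies $u_t\le V/T$. It is steady with gain $1/2$ and policy $\pi^k$, and $v_T(\pi^k)\ge\bar v-2T^{-2}$.

*Proof.* *Diameter.* Let $d:=\lceil\log_2N\rceil\le\log_2S\le D/32$. In $d$ steps, actions 2 and 3 lead from $\nu$ to $2^d\nu+w$ modulo $N$, for any chosen $0\le w<2^d$. They thus reach every location.

By (3), the bit flips with probability between $\delta/2$ and $3\delta/2$ in each $M_t$. To reach $(x,y)$, wait until the bit equals $y$ and then travel to $x$. Such an attempt takes expected time at most $2/\delta+d$ and fails with probability at most $d(3\delta/2+\zeta)\le2d\delta\le1/2$. Repeating it takes expected time at most $2(2/\delta+d)\le D$.

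*Variation.* The intensity changes by $1/n$ per step. At intensity 0 all stages have the base kernel, so passing from one stage to the next costs nothing extra. The $\ell_1$ distance of two product laws is at most the sum of the distances of their factors. Hence
$$u_t\le\frac{2\max\{\eta,\kappa+\zeta\}}n\le\frac{4\kappa}n=\frac{\sqrt{K\delta}}{n^{3/2}}\le\frac VT .$$

*Property (a).* Keep $M_t$ in force forever. Recursion (4) still holds, with constant intensity, so no policy has average reward above $1/2$. Equality holds if the expected penalty term in (4) tends to zero. That term vanishes unless $t$ is a payoff step with $\psi_t>0$. In the latter case $\pi^k$ almost surely reaches the target from any state, because $\zeta\psi_t>0$, and it never leaves.

*Property (b).* First let $\zeta=0$. Suppose the reset and routing stages of block $j$ both have at least $m$ ticks. Then $\pi^k$ moves to $(0,0)$, continues to $(m,g_j)$ by (1), and stays there during the payoff stage. So (5) gives $\mathbb EB\le2T^{-2}$, and Lemma 5 gives total reward at least $\bar v-T^{-2}$. Restoring $\zeta$ costs at most $T^{-2}$. Finally, $v_T^*\le\bar v$ by Lemma 5. ∎

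### 5.2 THE KEY STAYS HIDDEN

In this subsection and the next, we fix a learner and set $\zeta=0$. Let $\omega$ be its trajectory of states and actions, and let $g=(g_1,\dots,g_J)$. Draw all shifts independently and uniformly. We compare two laws of $(\omega,g)$:

- under $P_k$, the targets are given by (1);
- under $Q$, the targets are uniform, independent of each other and independent of the shifts.

The law $Q$ does not depend on a key. Note that $B$ is a function of $(\omega,g)$.

**Lemma 7.** $\displaystyle 2^{-m}\sum_k\mathbb E_{P_k}B\ \ge\ \mathbb E_QB-2Jn/T$.

*Proof.* Let $O_j(\omega)$ be the set of pairs $(i,a)$, with $a\in\{0,1\}$, such that action $a$ moved the learner from layer $i$ to layer $i+1$ in the routing stage of block $j$. Such a move reveals $b_j(i,a)$. No other transition probability along $\omega$ depends on the shifts. Therefore
$$\mathbb P(\omega\mid b,g)=F(\omega,g)\cdot\mathbf 1\{b\text{ agrees with all shifts revealed in }\omega\}, \tag{6}$$
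where $F$ depends on neither $b$ nor $k$. Trajectories that reveal two different values of one shift have probability zero under all our laws, and we ignore them.

Say that block $j$ *exposes* $k$ if $(i,k_i)\in O_j$ for all $i<m$. Suppose that no block of $\omega$ exposes $k$. Then each sum (1) contains a shift with index outside $O_j$. For this fixed $\omega$, the sum is thus uniform and independent of the shifts indexed by $O_j$. Summing (6) over $b$ yields
$$P_k(\omega,g)=F(\omega,g)\prod_{j=1}^JK^{-|O_j|-1}=Q(\omega,g).$$
Since $0\le B\le Jn$, it follows that
$$\mathbb E_{P_k}B\ge\mathbb E_QB-Jn\cdot Q(\text{some block exposes }k). \tag{7}$$

It remains to count exposed keys. If some layer $i<m$ does not occur in $O_j$, block $j$ exposes no key. Otherwise exactly $|O_j|-m$ layers occur with both actions, and the block exposes $2^{|O_j|-m}$ keys.

Each element of $O_j$ requires its own tick. By (5), $|O_j|\le5m/3$ except with probability $T^{-2}$. In that case the block exposes at most a fraction $2^{-m/3}\le T^{-2}$ of all keys. The average over $k$ of the probability in (7) is therefore at most $2JT^{-2}\le2/T$. ∎

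### 5.3 THE COST OF FINDING A TARGET

**Lemma 8.** $\mathbb E_QB\ge Jn/4$.

*Proof.* Fix a block $j$ and condition on the history up to the start of its payoff stage. Under $Q$, the track $g_j$ is still uniform. Let $Q_z$ be the law of this stage when $g_j=z$. Let $Q_\circ$ be its law when there is no target, so that all locations are penalized. Summing over the stage, put
$$L_z:=\sum_t\psi_t\mathbf 1\{x_t=(m,z)\},\qquad\text{so that}\quad\sum_zL_z\le n.$$

The kernels of $Q_\circ$ and $Q_z$ differ only at $(m,z)$. There the flip probabilities are $\delta\pm\kappa\psi_t$ and $\delta$, respectively. The chain rule and $\psi_t^2\le\psi_t$ give
$$\mathrm{KL}(Q_\circ\|Q_z)\le\frac{2\kappa^2}\delta\,\mathbb E_{Q_\circ}L_z .$$
By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_z\mathbb E_{Q_z}L_z\le\frac nK+n\sqrt{\frac{\kappa^2n}{\delta K}}=\frac nK+\frac n4\le\frac{3n}4 .$$
The stage contributes $n-L_{g_j}$ to $B$, which has expectation at least $n/4$. ∎

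### 5.4 PROOF OF THEOREM 1

By Lemmas 7 and 8 and (2), there are $k$ and $b$ such that, for $\zeta=0$,
$$\mathbb EB\ge Jn\Big(\frac14-\frac2T\Big)\ge\frac{Jn}5\ge\frac T{120}.$$
Apply Lemma 5, restore $\zeta$, and use Lemma 6. On $M(k,b)$ this gives
$$v_T(\pi^k)-\mathbb E\sum_tr_t\ \ge\ \frac{\kappa T}{480\,\delta}-3T^{-2}.$$
From $n\le2n_0$, $\delta=8/D$ and $K\ge S/(8m)$ we get
$$\frac\kappa\delta=\frac14\sqrt{\frac K{\delta n}}\ge\frac1{4\sqrt2}\Big(\frac{KV}{\delta^2T}\Big)^{1/3}\ge\frac1{46}\Big(\frac{D^2SV}{mT}\Big)^{1/3}.$$
Since $T\ge96^2$, we have $1/(480\cdot46)-2^{-15}>3T^{-2}$, and the stated bound follows. The other properties of the sequence are given by Lemma 6. ∎

### 5.5 THE LOSS OF THE STEADY POLICY

We turn to the upper bound. Fix a steady sequence with gain $\rho$ and policy $\pi^*$, and put $\gamma:=\sqrt{V/T}$. Then $\theta=8D/\gamma\ge8D$.

Cut $\{1,\dots,T\}$ greedily into maximal *pieces* $[t',t'']$ with $\sum_{t'\le t<t''}u_t\le\gamma$. There are at most $1+V/\gamma\le2\sqrt{VT}$ pieces. On each piece, let $\lambda_t$ be one fixed solution, with values in $[0,D]$, of the optimality equation of the piece's first MDP. Define
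$$\phi_t(s,a):=\rho+\gamma D+\lambda_t(s)-\bar r_t(s,a)-p_t(\cdot|s,a)^\top\lambda_t .$$
Within a piece, $\bar r_t+p_t^\top\lambda_t$ stays within $\gamma D$ of its initial value. Hence
$$\phi_t\ge0\qquad\text{and}\qquad\min_a\phi_t(s,a)\le2\gamma D .$$
Along any trajectory,
$$\rho-\bar r_t(s_t,a_t)=\phi_t(s_t,a_t)-\gamma D+\xi_t+\lambda_t(s_{t+1})-\lambda_t(s_t). \tag{8}$$
Here $\xi_t:=p_t(\cdot|s_t,a_t)^\top\lambda_t-\lambda_t(s_{t+1})$ is a martingale difference with variance at most $D^2/4$. When (8) is summed over an interval, the last two terms telescope. They contribute at most $D$ in absolute value for each piece that the interval meets.

Let $(s_t^*)$ be the trajectory of $\pi^*$ from $s_1$, and put $f_t:=\mathbb E\,\phi_t(s_t^*,\pi^*(s_t^*))\ge0$. The first claim below is a variant of Proposition 1 of Cheung et al. (2020).

**Lemma 9.** $|v_T^*-T\rho|\le3D\sqrt{VT}$ and $\sum_tf_t\le7D\sqrt{VT}$.

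*Proof.* Sum (8) over all steps and take expectations, noting that $\gamma DT=D\sqrt{VT}$. As $\phi_t\ge0$, no policy earns more than $T\rho+3D\sqrt{VT}$. The policy that minimizes $\phi_t(s_t,\cdot)$ at each step earns at least $T\rho-3D\sqrt{VT}$. For $\pi^*$, property (b) then gives
$$\sum_tf_t\le T\rho-v_T(\pi^*)+3D\sqrt{VT}\le6D\sqrt{VT}+1. \qquad ∎$$

### 5.6 PROOF OF THEOREM 2

Let $\chi_t$ indicate that a piece starts at step $t$. Give step $t$ the weight
$$w_t:=Du_t+\frac{f_t+D\chi_t}\theta+\frac{D^2}{\theta^2}.$$
By Lemma 9, $\sum_tw_t\le DV+9V/8+V/64\le3DV$. Call an interval *quiet* if its total weight is at most $1/128$.

Split $\{1,\dots,T\}$ by alternately taking a maximal quiet interval, possibly empty, and a single step. Each complete pair has weight above $1/128$. So there are at most $385DV$ quiet intervals and at most $385DV$ single steps.

**Lemma 10.** Let $\ell\le\rho$, and let $I$ be a quiet interval with last step $e$. Given the past, a trial that starts at $\tau\in I$ survives step $e$ with probability at least $q:=1/(2SA^{2S})$.

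*Proof.* Call a sequence of states $z_0,z_1,\dots$ *good* if all partial sums of the numbers $\rho-\bar r_{\tau+i}(z_i,\pi^*(z_i))$, starting from $i=0$, are at most $\theta/2$.

Apply (8) to $s_\tau^*,\dots,s_e^*$. Because $I$ is quiet:

- the telescoping terms contribute at most $D+\theta/128\le\theta/4$;
- the sum of the $\phi_t$ exceeds $\theta/8$ with probability at most $8/128$, by Markov's inequality;
- some partial sum of the $\xi_t$ exceeds $\theta/8$ with probability at most $16|I|D^2/\theta^2\le16/128$, by Kolmogorov's inequality.

Conditioning on $s_\tau^*$, we find a state $s$ with the following property: the trajectory of $\pi^*$ started in $s$ at step $\tau$ is good up to step $e$ with probability at least $1-24/128$.

Let $\sigma$ be a stationary policy that reaches $s$ in $M_\tau$ in expected time at most $D$. With probability $2q$, the trial draws $(s,\sigma,\pi^*)$. We show that it then survives step $e$ with probability at least $1/2$.

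*Travel.* In $M_\tau$, the policy $\sigma$ misses $s$ for $4D$ steps with probability at most $1/4$. The trial can be aborted for this reason by step $e$ only if these steps lie in $I$. The drift then changes their law by at most $\frac12\cdot4D\sum_{t\in I}u_t\le2/128$. So this failure has probability at most $34/128$.

*Delay.* Condition on arrival in $s$ at a step $\tau+d\le e$, where $0\le d\le4D$. From then on the learner follows $\pi^*$ under the kernels $p_{\tau+d+i}$ in place of $p_{\tau+i}$. Up to step $e$, this changes the law of the state sequence by at most
$$\frac12\sum_{i=0}^{e-\tau-d-1}\max_{s',a}\|p_{\tau+d+i}(\cdot|s',a)-p_{\tau+i}(\cdot|s',a)\|_1\le\frac d2\sum_{t\in I}u_t\le\frac2{128}.$$
Hence $s_{\tau+d},\dots,s_e$ is good except with probability $26/128$. Likewise, replacing $\bar r_{\tau+i}$ by $\bar r_{\tau+d+i}$ changes each partial sum by at most $d\sum_{t\in I}u_t\le\theta/4$.

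*Noise.* Some partial sum of $\bar r_t(s_t,a_t)-r_t$ from $\tau+d$ up to $e$ exceeds $\theta/4$ with probability at most $4|I|/\theta^2\le4/128$.

Outside these events, all partial sums of $\ell-r_t$ in line 3 of the trial are at most $\theta$. The failure probabilities add up to $(34+26+4)/128=1/2$. ∎

By Lemma 10, the expected number of trials that start in a given quiet interval is at most $1/q$. Every trial takes at least one step. So the expected total number of trials is at most $385DV(1/q+1)\le770DV/q$.

Over any trial, finished or not,
$$\sum_t(\ell-r_t)\le4D+\theta+1\le2\theta. \tag{9}$$
For $\ell=\rho$, Lemma 9 now gives
$$\mathbb ER_T\le3D\sqrt{VT}+2\theta\cdot\frac{770DV}q\le25000\,D^2SA^{2S}\sqrt{VT}. \qquad ∎$$

### 5.7 PROOF OF THEOREM 3

A state is a pair $(c,x)\in\{0,1\}^2$ of a clock and a room, and $s_1=(0,0)$. By default, the clock flips at each step, actions 0 and 1 keep the room, and all other actions switch it. Rewards are Bernoulli, by default with mean $1/2$.

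At step 1 only, action 1 does not flip the clock. For $k\in\{0,1\}$, the policy $\pi^k$ that always plays $k$ thus has clock $c_t^k=t-1-k\bmod2$ at all steps $t\ge2$.

Put $J:=\lfloor V/5\rfloor\ge V/10$, $n:=\lfloor(T-1)/J\rfloor-1\ge T/(2J)$ and $\varepsilon:=1/(4\sqrt n)$. Draw $k,g_1,\dots,g_J\in\{0,1\}$ uniformly and independently. Step 1 is followed by $J$ blocks of length $n+1$.

- At the first step $t$ of block $j$, action $k$ leads to room $g_j$ from the two states with clock $c_t^k$.
- During the other $n$ steps, the mean reward outside room $g_j$ is $1/2-\varepsilon$. The next room is replaced by $g_j$ with a tiny probability $\zeta>0$.

The last MDP of the last block stays in force until step $T$.

The MDP changes twice per block, each time by at most $2+\varepsilon$, so the local variation is at most $5J\le V$. Every MDP has a room-keeping and a room-switching action that both flip the clock. Apart from $\zeta$, these reach any state within two steps, so the diameters are at most 3 for small $\zeta$.

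The policy $\pi^k$ has mean reward $1/2$ at every step. It also has average reward $1/2$ in each $M_t$ from every state. As no mean reward exceeds $1/2$, the sequence is steady.

With probability $1/2$, the learner's first action makes its clock differ from $c_t^k$ at all steps $t\ge2$. Condition on this event and let $\zeta=0$. Then $g_j$ is still uniform after the first step of block $j$.

Argue as in Lemma 8, with the reference law that gives both rooms mean $1/2-\varepsilon$. Since $\mathrm{KL}(\frac12-\varepsilon\|\frac12)\le4\varepsilon^2$, the learner spends in expectation at most $n/2+n\varepsilon\sqrt n=3n/4$ of the $n$ steps in room $g_j$. The expected regret is therefore at least
$$\frac12\cdot J\cdot\frac{\varepsilon n}4=\frac{J\sqrt n}{32}\ge\frac{\sqrt{VT}}{32\sqrt{20}}>\frac{\sqrt{VT}}{144}.$$
A sufficiently small $\zeta>0$ gives the claim for some $k$ and $g$. ∎

## 6 DISCUSSION AND EXTENSIONS

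Both lower bounds hold when the gain is known. The upper bound needs this knowledge only to save logarithmic factors.

**Theorem 11.** In the setting of Theorem 2, there is a learner that does not know $\rho$ and satisfies $\mathbb ER_T=O(D^2SA^{2S}\sqrt{VT}\log^2T)$.

*Proof.* Put $\Lambda:=\lceil3q^{-1}\ln T\rceil$, $N_1:=\lceil385DV(\Lambda+1)\rceil$ and $H:=2\theta N_1$. The learner performs consecutive *runs* of Algorithm 1 at different levels. Each of the following two events has probability at least $1-1/T$.

- *No run with $\ell\le\rho$ needs more than $N_1$ trials.* By Lemma 10, more than $\Lambda$ of its trials start in a given quiet interval with probability at most $(1-q)^\Lambda\le T^{-3}$. There are at most $T$ runs and $T$ nonempty quiet intervals.
- *Over every interval, $\sum_t(r_t-\rho)\le H$.* By (8), this sum is at most $3D\sqrt{VT}$ plus a martingale with increments bounded by $2D$. By the Azuma–Hoeffding inequality, the martingale exceeds $2D\sqrt{6T\ln T}$ with probability at most $T^{-3}$. There are at most $T^2$ intervals.

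Assume that both events hold. The learner maintains an interval $[\ell_0,\ell_0+3\Delta]$ containing $\rho$, initially $[0,1]$. It runs Algorithm 1 at level $\ell=\ell_0+2\Delta$ for $\lceil2H/\Delta\rceil$ steps, and stops early if trial $N_1+1$ is about to start.

If the run stops early, then $\rho<\ell$, and the learner discards the top third of the interval. Otherwise (9) gives $\sum_t(\ell-r_t)\le H$ over the run. With the second event this yields $\ell-\rho\le\Delta$, and the learner discards the bottom third. In either case, since $\rho\le\ell+\Delta$, the run has
$$\sum_t(\rho-r_t)\le H+\Delta\lceil2H/\Delta\rceil\le4H .$$

After $O(\log T)$ runs the interval has length at most $1/T$. The learner then uses level $\ell_0$ until the end, at a cost of at most $H+1$. The total is $O(H\log T)$. The failure events add at most 2 in expectation, and Lemma 9 completes the proof. ∎

Property (a) uses the notion of optimality of Ortner et al. (2019), namely maximal average reward. In our examples $\pi^*$ is not the only optimal policy of $M_t$. It also does not satisfy the optimality equation in all states, since away from the target it waits for a transition of tiny probability. Removing that transition leaves the lower bounds, property (b) and the constant optimal gain intact. What the examples do need is that the state of a stationary policy retains the effect of past drift for a long time. They therefore say nothing about uniformly mixing MDPs.

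Two questions remain open. The first is whether the factor $A^{1/3}$ of the unrestricted lower bound can be obtained against a stationary policy. The second is the optimal regret against stationary policies when $S$ is fixed but the optimal gain drifts, so that the learner has no constant level to test against.
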